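# A SHORT PROOF OF THE JSOR CONVERGENCE THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The JSOR method performs SOR sweeps simultaneously on the subdomains of a partition. For symmetric positive definite matrices, Scott and Xie characterized its convergence by a Rayleigh quotient taken over the eigenvectors of the iteration matrix. A five-sentence proof of their theorem is given at full strength. It is a reduced form of the classical Householder–John calculation. Their spectral radius bound and approximate optimal relaxation parameter are also derived briefly, for symmetric matrices with positive diagonal and convergent Jacobi iteration, under an ordering condition that involves the partition. A $4\times4$ example shows that the bound is false under consistent ordering alone.

**Key words.** JSOR, SOR, damped-Jacobi, Householder–John theorem, optimal relaxation parameter.

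**AMS(MOS) subject classifications.** 65F10, 65Y05.

## 1. Introduction.

A simple way to run SOR on $p$ processors is to give each processor a group of unknowns and let it sweep through that group, using old values for all other unknowns. Scott and Xie [9] analyzed this scheme under the name JSOR. It is also known as hybrid SOR or hybrid Gauss-Seidel, and it is used as a parallel multigrid smoother [1, 12].

The main result of [9], its "basic JSOR convergence theorem" [9, Theorem 3.2], is a necessary and sufficient condition for convergence when the matrix $A$ is symmetric positive definite. The proof there separates quadratic forms into real and imaginary parts, expands the squared modulus of an eigenvalue, and factors the resulting inequality.

Shorter routes come from the theory of a splitting $A=P-(P-A)$, which grew out of the work of Reich [8] and Ostrowski [7]. The Householder–John theorem [3, 4] gives convergence when $A$ and $P+P^T-A$ are positive definite, and Ortega and Plemmons [6] gave a version with conditions on eigenvectors only. The latter is the closest earlier result, and it contains the substance of the theorem of Scott and Xie. The shortest earlier proofs known to us are of two kinds. One excludes the eigenvalue $\lambda=1$, divides by $1-\lambda$, and adds complex conjugates to reach

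$$(1-|\lambda|^2)\,x^*Ax=|1-\lambda|^2\,x^*(P+P^T-A)x; \tag{1.1}$$

see, for example, [2] for this theorem in textbook form. The other passes to the Cayley transform $A^{-1}(2P-A)$ of the iteration matrix, as in [10].

In this paper we use the same splitting, but need neither (1.1) nor a transformed matrix. After normalization, each eigenvalue has the form $(z-1)/z$. Both directions of the theorem then reduce to the fact that $z$ is nearer to $1$ than to $0$ exactly when $\operatorname{Re}z>1/2$. The saving over [9] is substantial. The saving over the classical arguments is modest, and we claim no new principle. None of the results just cited is used in the proof.

We also revisit the estimate of the optimal relaxation parameter in [9, Section 4]. That estimate cannot be proved as stated, because its spectral radius bound is false for some consistently ordered matrices. We prove it for a positive diagonal and a modified ordering condition, which covers the strip partitions used in [9].

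Section 2 fixes the notation, and Section 3 proves the convergence theorem. Section 4 treats the relaxation parameter, Section 5 gives examples, and Section 6 contains the conclusions.

## 2. The JSOR method.

Consider $Au=f$, where $A=(a_{ij})$ is a real symmetric $n\times n$ matrix whose diagonal part $D$ is positive. Partition $\{1,\dots,n\}$ into consecutive groups $R_1,\dots,R_p$, and write the Jacobi iteration matrix as

$$M_J=I-D^{-1}A=B+C+K. \tag{2.1}$$

Here $B$ and $C$ hold the entries of $M_J$ below and above the diagonal whose two indices lie in the same group. The matrix $K$, called $M+N$ in [9], holds the entries that join different groups. Since $A$ is symmetric, $DC=(DB)^T$ and $DK$ is symmetric.

For a real parameter $\omega$, the JSOR iteration matrix is

$$M_p(\omega)=(I-\omega B)^{-1}\big[(1-\omega)I+\omega(C+K)\big]. \tag{2.2}$$

The method is convergent when the spectral radius $\rho(M_p(\omega))$ is less than one. Since $M_p(0)=I$, it is not convergent for $\omega=0$.

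For $\omega\ne0$, put $P=\omega^{-1}D-DB$. Then (2.1) and (2.2) give

$$P\,\big(I-M_p(\omega)\big)=A,\qquad P+P^T=A+\Big(\frac2\omega-1\Big)D+DK. \tag{2.3}$$

Finally, for a complex vector $x\neq0$, define the real number

$$\beta(x)=\frac{x^*DKx}{x^*Dx},\qquad\text{and set}\qquad \tilde\eta=\min_{x\in\Lambda}\beta(x),$$

where $\Lambda$ is the set of eigenvectors of $M_p(\omega)$. The minimum exists because $\beta$ is continuous and scale invariant, and the unit eigenvectors form a compact set. As in [9], $\tilde\eta$ depends on $\omega$.

## 3. The convergence analysis.

The second assertion below is [9, Theorem 3.2]. The first needs no hypothesis on $\tilde\eta$.

**THEOREM 3.1 (JSOR convergence theorem).** *Let $A$ be symmetric positive definite. For $\omega\ne0$, JSOR is convergent if and only if $2/\omega>1-\tilde\eta$. In particular, if $\tilde\eta<1$, then JSOR is convergent if and only if*

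$$0<\omega<\frac{2}{1-\tilde\eta}.$$

*Proof.* Let $\omega\neq0$ and $M_p(\omega)x=\lambda x$, with $x$ scaled so that $x^*Ax=1$, and put $z=x^*Px$. The two identities in (2.3) give

$$(1-\lambda)z=1,\qquad 2\operatorname{Re}z=1+\Big(\frac2\omega-1+\beta(x)\Big)x^*Dx.$$

Thus $\lambda=(z-1)/z$, and

$$|\lambda|<1\iff|z-1|<|z|\iff2\operatorname{Re}z>1\iff\frac2\omega>1-\beta(x).$$

This holds for every $x\in\Lambda$ exactly when $2/\omega>1-\tilde\eta$. If $1-\tilde\eta>0$, that inequality is equivalent to $0<\omega<2/(1-\tilde\eta)$. ∎

Let $\underline\beta$ and $\hat\beta$ be the smallest and largest eigenvalues of $K$. Since $D^{1/2}KD^{-1/2}$ is symmetric, they are the minimum and maximum of $\beta(x)$ over all $x\ne0$. Since $K$ has zero trace, $\underline\beta\le0\le\hat\beta$. We can now read off the sufficient condition of [9, Theorem 3.3].

**COROLLARY 3.2 (Sufficient condition).** *If $A$ is symmetric positive definite and $0<\omega<2/(1-\underline\beta)$, then JSOR is convergent.*

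*Proof.* We have $2/\omega>1-\underline\beta\ge1-\tilde\eta$. ∎

For $p=1$ we have $K=0$, and Theorem 3.1 gives the SOR interval $0<\omega<2$. For $p=n$ and $\omega\neq0$, the matrices $M_p(\omega)$ and $K=M_J$ have the same eigenvectors. Hence $\tilde\eta=\underline\beta$, which gives the exact interval for damped-Jacobi.

## 4. On the optimal relaxation parameter.

This section is not needed for Theorem 3.1. It uses the following ordering condition.

**DEFINITION 4.1.** *The matrix $A$ is consistently ordered relative to the partition if there are integers $g_1,\dots,g_n$ such that, whenever $i<j$ and $a_{ij}\ne0$,*

$$g_j-g_i=\begin{cases}1&\text{if $i$ and $j$ lie in the same group},\\0&\text{otherwise}.\end{cases}$$

For $p=1$ this is Young's consistent ordering [13], and for $p=n$ it always holds. It also holds whenever $A$ is consistently ordered in Young's sense and block tridiagonal with respect to the partition. Indeed, if $s_j-s_i=1$ for all $i<j$ with $a_{ij}\ne0$, take $g_i=s_i-k$ for $i\in R_k$.

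For a complex number $\mu\ne0$, let $T_\mu=\operatorname{diag}(\mu^{g_i})$. Definition 4.1 gives

$$T_\mu^{-1}BT_\mu=\mu^{-1}B,\qquad T_\mu^{-1}CT_\mu=\mu C,\qquad T_\mu^{-1}KT_\mu=K. \tag{4.1}$$

This scaling is a standard device of SOR theory [11, 13]. We write

$$\rho_J=\rho(M_J),\qquad c=\rho_J-\hat\beta,\qquad \ell(\omega)=\omega(1-\underline\beta)-1,\qquad \mathcal I=\Big(0,\frac{2}{1-\underline\beta}\Big).$$

The quadratic

$$q_\omega(t)=t^2-1+\omega(1-\hat\beta-ct)$$

has discriminant $\Delta(\omega)=\omega^2c^2-4\omega(1-\hat\beta)+4$. When $\Delta(\omega)\ge0$, its larger root is $r(\omega)=\frac12\big(\omega c+\sqrt{\Delta(\omega)}\big)$.

The next theorem gives the two bounds of [9, Theorem 4.2]. The scalar equation (4.2) comes from [9, Lemma 4.1]. One convex combination replaces the two-variable maximization used in [9].

**THEOREM 4.2 (Eigenvalue bounds).** *Let $A$ be symmetric with positive diagonal, and let $\rho_J<1$ and $\omega\in\mathcal I$. Then JSOR is convergent. Suppose also that $A$ is consistently ordered relative to the partition, and let $\lambda\neq0$ be an eigenvalue of $M_p(\omega)$.*

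*(a) If $\lambda$ is real and positive, then $\Delta(\omega)\ge0$ and $\lambda\le r(\omega)^2$.*

*(b) Otherwise, $|\lambda|\le\ell(\omega)$.*

*Proof.* The symmetric matrix $D^{-1/2}AD^{-1/2}$ is similar to $I-M_J$, so $A$ is positive definite. Convergence follows from Corollary 3.2.

By (2.2), an eigenvector $x$ for $\lambda$ satisfies $(\lambda+\omega-1)x=\omega(\lambda B+C+K)x$. Write $\lambda=\mu^2$ and $x=T_\mu y$, scaled so that $y^*Dy=1$. Applying $y^*DT_\mu^{-1}$ and using (4.1), we get

$$\mu^2+\omega-1=\omega(\mu\alpha+\beta), \tag{4.2}$$

where $\alpha=y^*D(B+C)y$ and $\beta=y^*DKy$ are real. They satisfy $\underline\beta\le\beta\le\hat\beta$ and $\alpha+\beta=y^*DM_Jy\le\rho_J$.

(a) Choose $\mu=\sqrt\lambda$, so that $0<\mu<1$. Then

$$\mu\alpha+\beta=\mu(\alpha+\beta)+(1-\mu)\beta\le\mu\rho_J+(1-\mu)\hat\beta .$$

By (4.2), $q_\omega(\mu)\le0$. Hence $q_\omega$ has real roots and $\mu\le r(\omega)$.

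(b) Here $\mu$ is not real, so the roots of the real quadratic (4.2) are $\mu$ and $\bar\mu$. Their product is $|\lambda|=\omega(1-\beta)-1\le\ell(\omega)$. ∎

Balancing the two bounds gives the parameter of [9, Theorem 4.3].

**THEOREM 4.3 (Minimization of the bound).** *Let $A$ be symmetric with positive diagonal and consistently ordered relative to the partition, and let $\rho_J<1$. Put $s=2-\hat\beta-\underline\beta$. The equation*

$$\omega^3c^2(1-\underline\beta)-\omega^2(s^2+c^2)+4\omega s-4=0 \tag{4.3}$$

*has a largest root $\omega_a$ in $\mathcal I$. For $\omega\in\mathcal I$,*

$$\rho(M_p(\omega))\le\varrho(\omega):=\begin{cases}r(\omega)^2,&\omega\le\omega_a,\\ \ell(\omega),&\omega\ge\omega_a,\end{cases} \tag{4.4}$$

*and $\omega_a$ is the unique minimizer of $\varrho$ on $\mathcal I$.*

*Proof.* By (4.1), $2K=M_J+T_{-1}M_JT_{-1}$. Since $T_{-1}$ preserves $x^*Dx$, it follows that $\hat\beta\le\rho_J$. Thus $0\le c<1-\hat\beta$. Consequently $\Delta$ decreases strictly on $[0,2/(1-\hat\beta)]$, an interval containing $\mathcal I$, from $4$ to a negative value. Let $\omega_0$ be its zero there.

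For $0<\omega\le\omega_0$ we have $0\le r(\omega)<1$, because $0\le\omega c/2<1$ and $q_\omega(1)=\omega(1-\rho_J)>0$. For fixed $t\le1$, the value $q_\omega(t)$ increases strictly with $\omega$. Hence the continuous function $r$ decreases strictly on $[0,\omega_0]$. Moreover,

$$r(0)^2=1>\ell(0),\qquad r(\omega_0)^2=\omega_0(1-\hat\beta)-1\le\ell(\omega_0).$$

So $r^2$ meets the increasing function $\ell$ at exactly one point $\omega_a\in(0,\omega_0]$. This point lies in $\mathcal I$, since $\ell(\omega_a)<1$. Theorem 4.2 now gives (4.4), and $\varrho$ decreases strictly before $\omega_a$ and increases strictly after it.

It remains to identify $\omega_a$. For $\omega\in\mathcal I$ with $\omega\ge\omega_a$, put $t=\sqrt{\ell(\omega)}$, so that $q_\omega(t)=\omega s-2-\omega ct$. This vanishes at $\omega_a$. It is positive for $\omega>\omega_a$, because then $q_\omega$ has no real root or $t>r(\omega)$. Since $\omega ct\ge0$, the expression $\omega^2c^2\ell(\omega)-(\omega s-2)^2$ vanishes at $\omega_a$ and is negative beyond it in $\mathcal I$. This expression is the left side of (4.3). ∎

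As in [9], $\omega_a$ minimizes the bound $\varrho$. We do not assert that it minimizes the spectral radius itself.

## 5. Model problems.

The five-point Poisson matrix on a square, in the natural ordering, is consistently ordered in Young's sense and has $\rho_J=\cos\pi h<1$, where $h$ is the mesh size. It is block tridiagonal for any partition into strips of whole mesh lines. Theorems 4.2 and 4.3 therefore apply to these partitions.

Theorem 4.2 of [9] assumes only Young's consistent ordering and a nonzero diagonal, in place of Definition 4.1 and a positive diagonal. The next two examples show that neither of these weaker hypotheses is enough.

**EXAMPLE 5.1 (The ordering condition).** For $0<a<1/2$, let

$$A=\begin{bmatrix}1&-a&-a&0\\-a&1&0&-a\\-a&0&1&-a\\0&-a&-a&1\end{bmatrix},\qquad R_1=\{1,2\},\quad R_2=\{3\},\quad R_3=\{4\}.$$

This five-point matrix on a $2\times2$ grid is positive definite and consistently ordered in Young's sense, with levels $\{1\},\{2,3\},\{4\}$. Its Jacobi spectral radius is $\rho_J=2a<1$. The matrix $K/a$ is the adjacency matrix of a path on four vertices, so $\hat\beta=-\underline\beta=\varphi a$, where $\varphi=(1+\sqrt5)/2$.

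Take $\omega=1\in\mathcal I$, and let $\lambda$ be the positive root of $\lambda^2=a^2(\lambda+3)$. The vector $x=(\lambda,\,a(1+\lambda),\,2a,\,\lambda)^T$ satisfies $\lambda x=(\lambda B+C+K)x$. Therefore

$$\rho(M_p(1))\ge\lambda>\sqrt3\,a.$$

The two bounds, however, are $\ell(1)=\varphi a$ and $r(1)^2=\varphi a+O(a^{3/2})$. Since $\varphi<\sqrt3$, both fail for small $a$. For $a=0.01$, the spectral radius exceeds $0.0173$, while both bounds are below $0.0167$.

The error in [9] lies in its Theorem 4.1, which asserts that a certain determinant is independent of a scaling parameter $\alpha$. In this example, $\det(\alpha B+\alpha^{-1}C+K)=a^4(2-\alpha-\alpha^{-1})$.

**EXAMPLE 5.2 (The sign of the diagonal).** Let $p=1$ and $A=\begin{bmatrix}1&b\\b&-1\end{bmatrix}$ with $0<b<1$. Then $\rho_J=b$ and $\mathcal I=(0,2)$. The eigenvalues of (2.2) are the roots of $(\lambda+\omega-1)^2=-\omega^2b^2\lambda$. At $\omega=2/(1+b)\in\mathcal I$, one root is $-1$, so the iteration does not converge.

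## 6. Conclusions.

For symmetric positive definite matrices, the convergence theorem of Scott and Xie follows in full from the two identities (2.3) and a comparison of two distances in the complex plane. Their estimate of the optimal relaxation parameter is false in its stated generality. It holds, with a short proof, when the symmetric matrix has a positive diagonal, the Jacobi iteration converges, and the ordering is consistent relative to the partition.
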